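# The order of restarted vector extrapolation at a simple root of any analytic system, for almost every preconditioner and most starting points

Claude

*Autonomous unpublished manuscript*

*Abstract*

The classical theorems on the quadratic convergence of restarted vector extrapolation assume a uniform nondegeneracy of all the iterates, which cannot be checked in advance. We prove a theorem with no assumption on the iterates and no genericity assumption on the equations. Let $F(x)=0$ be any analytic, non-affine system of $p$ equations with a simple root $x^*$, and let $m\ge2$ be the order of its first nonlinear term at $x^*$. For almost every fixed matrix $M$, the restarted MPE, RRE, MMPE and scalar epsilon methods of width $p$, applied to $x-MF(x)$, converge with exact order $m$ from all points of a small ball of radius $r$ about $x^*$, except a fraction at most $r^c$, where $c>0$. The same holds for the topological epsilon method, for almost every $M$ and auxiliary vector. For a given $M$ we obtain an explicit sufficient condition. The main tool is a lower bound for a polynomial along most orbits of a possibly degenerate homogeneous polynomial map.

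*Keywords:* Vector extrapolation, epsilon algorithms, Henrici's method, nonlinear equations, order of convergence.

## 1. Introduction and notations

A system $F(x)=0$ of $p$ equations in $p$ unknowns can be solved without derivatives in the following way. One fixes a regular matrix $M$, the preconditioner, computes some iterates of
$$G(x)=x-MF(x), \tag{1.1}$$
extrapolates them, and restarts from the result. The usual transformations include the minimal polynomial (MPE), reduced rank (RRE) and modified minimal polynomial (MMPE) extrapolations, and the scalar (SEA) and topological (TEA) epsilon algorithms; see [8,19]. At full width $p$, the first three reduce to Henrici's method [7].

Quadratic convergence was asserted by Brezinski [1] and Gekeler [5] for epsilon algorithms, and by Skelboe [18] for the MPE. Smith, Ford and Sidi [19] pointed out that the constant in these arguments depends on the cycle and is not shown to be bounded. Jbilou and Sadok [9] proved quadratic convergence of the MPE and RRE when the normalized differences of the iterates remain uniformly linearly independent through all the cycles. Le Ferrand [10], for the TEA, and Sidi [17], for the RRE, also impose a condition on the whole computed sequence, and Sidi leaves open whether this can be avoided. For Henrici's method see also Noda [13] and Nievergelt [12]. The latter stressed that the minimal and characteristic polynomials of $G'(x^*)$ should coincide.

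No estimate can hold in general on a full neighbourhood of the root [9, Example 7]. Moreover, the hypothesis of [9] may fail for most starting points (Example 9 below). So we let the iterates come close to degeneracy, and we control how fast they do so.

Our main result is Theorem 8. It applies to every analytic non-affine system with a simple root. For almost every $M$, chosen once, it gives convergence from most nearby starting points, with an exact order which is at least two. The methods are not modified in any way. Theorem 7 gives the same conclusion for a prescribed $G$, under one algebraic condition on its first two Taylor terms.

In Section 2 we show that the leading term of a cycle is a polynomial map $Q$, and that the algebraic condition holds for almost every $M$. Since the equations are arbitrary, $Q$ may be degenerate for every $M$. Section 3 contains an estimate for the orbits of such maps. Section 4 transfers it to the extrapolation methods.

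We work in $\mathbb K^p$, where $\mathbb K=\mathbb R$ or $\mathbb C$. The inner product is $(y,x)=y^{\mathrm H}x$, norms are Euclidean, $|E|$ is the Lebesgue measure of a set $E$, and $Q^k$ is the $k$th iterate of a map $Q$. A root $x^*$ is simple if $F'(x^*)$ is regular. The letters $C$ and $c$ denote positive constants which may change from line to line.

## 2. The leading term of a cycle

We take $x^*=0$. Let $m\ge2$, and let $G$ be of class $C^{m+1}$ near $0$ (holomorphic if $\mathbb K=\mathbb C$), with
$$G(x)=Jx+(J-I)N(x)+O(\|x\|^{m+1}). \tag{2.1}$$
Here $J-I$ is regular and $N$ is a homogeneous polynomial map of degree $m$. If $F(x)=A(x+N(x))+O(\|x\|^{m+1})$ with $A$ regular, then (1.1) has this form with $J=I-MA$. Thus $N$ depends only on the equations, and $J$ can be chosen freely through $M$.

Set $s_0=x$, $s_{i+1}=G(s_i)$ and $\Delta s_i=s_{i+1}-s_i$. We consider
$$t=\sum_{i=0}^p\gamma_is_i,\qquad \sum_{i=0}^p\gamma_i=1,$$
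and three ways of defining the result $H(x)$ of a cycle.

- **(P)** $H(x)=t$, where $\sum_i\gamma_i\Delta s_i=0$. This is the MPE, RRE or MMPE of width $p$, whenever the matrix inverted by that method is regular [9].
- **(T)** $H(x)=t$, where $\sum_i\gamma_i(y,\Delta s_{i+j})=0$ for $0\le j<p$, and $y$ is a fixed vector. This is the TEA.
- **(S)** The $l$th component of $H(x)$ is that given by (T) when $y$ is the $l$th canonical vector $e_l$. This is the SEA.

The transformations are defined by these linear systems, independently of any recursive implementation. The restarted method is
$$x^{k+1}=H(x^k),\qquad k=0,1,\dots \tag{2.2}$$

Let $Y$ be the matrix with rows $y^{\mathrm H}J^j$, $0\le j<p$. For the epsilon methods we assume that
$$\det Y\ne0\quad\text{for the given $y$ in case (T), and for $y=e_1,\dots,e_p$ in case (S).} \tag{2.3}$$
We also set
$$P(\lambda)=\frac{\det(\lambda I-J)}{\det(I-J)}=\sum_{i=0}^p\eta_i\lambda^i,\qquad b(x)=\sum_{i=0}^p\eta_iN(J^ix),$$
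$$D(x)=\det(x,Jx,\dots,J^{p-1}x).$$

**Property 1.** *For each method there is a homogeneous polynomial map $Q$ of degree $m$ with the following property. If $0<\delta\le1$, $0<r\le c\delta$, $\|\xi\|\le2$ and $|D(\xi)|\ge\delta$, then $H(r\xi)$ is defined, and the map $\xi\mapsto r^{-m}H(r\xi)-Q(\xi)$ and its derivative are bounded by $Cr\delta^{-4}$.*

*In case (P), $Q=-b$. In case (T), $Q=Q_0$ is determined by*
$$Q_{j+1}(\xi)=JQ_j(\xi)+(J-I)b(J^j\xi),\qquad (y,Q_{j+1}-Q_j)=0,\qquad 0\le j<p. \tag{2.4}$$
*In case (S),*
$$Q(\xi)=\sum_{j=1}^p\eta_j\sum_{i=0}^{j-1}J^{j-1-i}(J-I)\,b(J^i\xi). \tag{2.5}$$

**Proof.** Let $\mathbf s=(s_0,\dots,s_{2p})$ be generated from $s_0=r\xi$, and let $\mathbf s^0=(J^i\xi)_{0\le i\le2p}$. By (2.1),
$$\mathbf s/r=\mathbf s^0+r^{m-1}\mathbf h,\qquad \mathbf h=\mathbf s^1+O(r),$$
where $\mathbf s^1$ is a polynomial in $\xi$, and the remainder is $O(r)$ in the $C^1$ norm with respect to $\xi$.

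The transformation is a rational function $T(\mathbf s)$, homogeneous of degree one. Its denominator is $\det(\Delta^2s_0,\dots,\Delta^2s_{p-1})$ in case (P), and $\det((y,\Delta^2s_{i+j}))_{0\le i,j<p}$ otherwise, componentwise in case (S). At $\mathbf s^0$ these determinants equal $\det(J-I)^2D(\xi)$ and $\det Y\det(J-I)^2D(\xi)$. The determinant $\det(\Delta s_0,\dots,\Delta s_{p-1})$, which the MPE also needs, equals $\det(J-I)D(\xi)$ there.

Hence, within a distance $c\delta$ of $\mathbf s^0$, all the matrices are regular and the derivatives of $T$ of order at most three are $O(\delta^{-4})$. Since $P(J)=0$, the weights at $\mathbf s^0$ are $\gamma_i=\eta_i$, and $T(\mathbf s^0)=0$. Therefore
$$r^{-m}H(r\xi)=\int_0^1T'(\mathbf s^0+\tau r^{m-1}\mathbf h)\,\mathbf h\,d\tau=T'(\mathbf s^0)\mathbf s^1+O(r\delta^{-4})$$
in the $C^1$ norm. We put $Q=T'(\mathbf s^0)\mathbf s^1$, and identify it by letting $r\to0$ with $\xi$ fixed, so that $\gamma_i\to\eta_i$.

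In case (P) we use $\Delta s_i=(J-I)(s_i+N(s_i))+O(r^{m+1})$. It gives $t+\sum\gamma_iN(s_i)=O(r^{m+1})$, so $Q=-b$.

In case (T) let $t_j=\sum_i\gamma_is_{i+j}$. Then $(y,t_{j+1}-t_j)=0$ and
$$t_{j+1}=Jt_j+(J-I)\sum_i\gamma_iN(s_{i+j})+O(r^{m+1}).$$
So the limits $Q_j=\lim r^{-m}t_j$ satisfy (2.4). After elimination of $Q_1,\dots,Q_p$, this is a linear system for $Q_0$ with the constant regular matrix $Y(J-I)$. Its right-hand side is a homogeneous polynomial of degree $m$, and hence so is $Q_0$.

Finally, (2.4) gives $(y,Q_0)=(y,\sum_j\eta_jQ_j)$. Since $P(J)=0$, the vector $\sum_j\eta_jQ_j$ is the right-hand side of (2.5), whatever $y$ is. This settles case (S). □

Our condition for convergence is the following:
$$\text{there is a vector }u\in\mathbb K^p\text{ such that }D(Q^p(u))\ne0. \tag{2.6}$$

**Property 2.** *Let $N\not\equiv0$ be arbitrary. In cases (P) and (S), the regularity of $J-I$ and the conditions (2.3) and (2.6) hold for all $J$ outside the zero set of a nonzero polynomial. In case (T) the same is true for the pairs $(J,y^{\mathrm H})$.*

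**Proof.** This is clear for the regularity of $J-I$ and for (2.3). The coefficients of $D\circ Q^p$ are rational functions of $J$, and of $y^{\mathrm H}$ in case (T). Their denominators involve only $\det(J-I)$, and also $\det Y$ in case (T). So it is enough to find one choice for which these denominators are nonzero and (2.6) holds.

Take $v$ with $w=N(v)\ne0$, and a basis $v_0,\dots,v_{p-1}$ with $v_{p-1}=v$. Define $Jv_i=v_{i+1}$ for $i<p-1$, and $Jv=2v$. Then $P(\lambda)=\lambda^{p-1}(2-\lambda)$, and $J^{p-1}x=\zeta(x)v$ for a linear form $\zeta$. With $\mu=2^m$ we get
$$b(x)=(2-\mu)\zeta(x)^mw,\qquad b(J^jx)=\mu^jb(x).$$
In all three cases, therefore, $Q(x)=(2-\mu)\zeta(x)^mu$ for a fixed vector $u$. If $D(u)\neq0$, then $\zeta(u)\ne0$, so $Q(u)$ is a nonzero multiple of $u$ and (2.6) holds. Put $z=(\mu I-J)^{-1}(J-I)w\ne0$.

(a) *Case (T).* Up to the factor $(2-\mu)\zeta(x)^m$, the recurrence (2.4) gives $Q_j=\mu^jz+J^j(u-z)$, and $(y,Q_j)$ is independent of $j\le p$. Thus every polynomial $\pi$ of degree at most $p$ with $\pi(1)=0$ satisfies
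$$(y,\pi(J)u)=\bigl(y,(\pi(J)-\pi(\mu)I)z\bigr).$$
For each eigenvalue $\lambda_0$ of $J$ take $\pi(\lambda)=(\lambda-1)P(\lambda)/(\lambda-\lambda_0)$. Since $\mu\ge4$, we have $|\pi(\mu)|>\max(|\pi(0)|,|\pi(2)|)$, so $\pi(J)-\pi(\mu)I$ is regular.

As $J$ has a cyclic vector, $\det Y$ is a nonzero polynomial in $y^{\mathrm H}$. We can therefore choose $y$ such that $\det Y$ and these right-hand sides are all nonzero. Then no proper divisor of $P$, evaluated at $J$, annihilates $u$. Hence $D(u)\ne0$.

(b) *Cases (P) and (S).* Here $u=-w$ and $u=P(\mu)z$, respectively. If $v$ can be chosen so that $v$ and $N(v)$ are linearly independent, we take $v_0=w$, and then $D(u)\ne0$.

Otherwise $N(x)=\varphi(x)x$ for a nonzero form $\varphi$ of degree $m-1$. We then take instead the companion matrix of $\lambda^p-2$ for $J$, so that $J^p=2I$ and $b=(2-\mu)N$. In the two cases we obtain
$$Q(x)=(\mu-2)\varphi(x)x\qquad\text{and}\qquad Q(x)=(\mu-2)\psi(x)(J-I)J^{p-1}x,$$
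where $\psi(x)=\sum_{i<p}\varphi(J^ix)$. The form $\psi$ is nonzero because $\psi(Jx)-\psi(x)=(2^{m-1}-1)\varphi(x)$. So $Q$ is the product of a nonzero scalar polynomial and a regular linear map. The same is then true of $Q^p$, and (2.6) follows. □

## 3. A lower bound along the orbits of a polynomial map

After $k$ cycles we expect an error of size about $r^{m^k}$. Property 1 remains useful as long as $|D|$, at the rescaled error, exceeds a small fixed power of this number. We therefore need a bound $|D(Q^k(x))|\ge\kappa^{m^k}$ for all $k$ at once.

For a single $k$, such bounds are akin to the volume estimates of complex dynamics [4,6]. The difficulty is that the resulting bound on the exceptional measure does not decrease with $k$, so it cannot be summed.

In this section $Q$ is a homogeneous polynomial map of $\mathbb R^n$ of degree $m\ge2$, with $Q^n\not\equiv0$, extended to $\mathbb C^n$. After a change of scale we may assume that
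$$\|Q(z)\|\le(\|z\|/2)^m,\qquad z\in\mathbb C^n. \tag{3.1}$$
We denote by $B(z,\rho)$ a closed ball of $\mathbb C^n$, and by $U$ the closed unit ball of $\mathbb R^n$. Thus $Q$ maps $B(0,2)$ into $B(0,1)$. For $0<\kappa\le\frac12$ we write $\kappa_k=\kappa^{m^k}$.

The prime ideals $\mathfrak p_k=\{S\in\mathbb R[z]:S\circ Q^k\equiv0\}$ increase with $k$. Since $S\in\mathfrak p_{k+1}$ if and only if $S\circ Q\in\mathfrak p_k$, they are constant as soon as two consecutive ones agree. The ring has Krull dimension $n$, so
$$\mathfrak p_k=\mathfrak p_n\quad\text{for all }k\ge n. \tag{3.2}$$
We set $\mathfrak p=\mathfrak p_n$ and $f_k=Q^{n+k}$. The zero set $Z\subset\mathbb C^n$ of $\mathfrak p$ contains the range of each $f_k$.

We use three known results. A polynomial $S$ of degree at most $d$ satisfies the Bernstein–Walsh inequality
$$\sup_{B(z,\tau\rho)}|S|\le\tau^d\sup_{B(z,\rho)}|S|,\qquad\tau\ge1. \tag{3.3}$$
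If $S$ is real and $E\subset U$ has positive measure, the Remez inequality of Brudnyi and Ganzburg [2], combined with Bernstein's bound for complex arguments, gives
$$\sup_{B(0,2)}|S|\le(C/|E|)^d\sup_E|S|. \tag{3.4}$$
Finally, let $\varphi$ be plurisubharmonic in the open ball $\Omega\subset\mathbb C^n$ of centre $\zeta_0$ and radius $\varrho$, with $\varphi(\zeta_0)>-\infty$. The Ohsawa–Takegoshi theorem [14] provides a function $g$, holomorphic in $\Omega$, with
$$g(\zeta_0)=e^{\varphi(\zeta_0)},\qquad\int_\Omega|g|^2e^{-2\varphi}\le C\varrho^{2n}. \tag{3.5}$$
In (3.4), (3.5) and the next two lemmas, $C$ depends only on $n$.

**Lemma 3.** *Let $S\not\equiv0$ be a complex polynomial of degree at most $d$, where $d\ge1$, and let $\rho>0$. For all $x\in U$ outside a set of measure at most $Cd^{n+2}\rho$, we have $S(x)\ne0$ and*
$$|S(z)-S(x)|\le\tfrac12|S(x)|\qquad\text{for }z\in B(x,\rho).$$

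**Proof.** Let $\Gamma=1/(3n\rho)$, and let $g\not\equiv0$ have degree at most $d$. On almost every line parallel to the $l$th axis, $g$ has at most $d$ complex zeros. At points farther than $d/\Gamma$ from these zeros, $|\partial_lg|\le\Gamma|g|$. So this inequality fails on a subset of $U$ of measure at most $Cd^2/\Gamma$.

Apply this to all $l$ and to all nonzero derivatives $g=\partial^\alpha S$, of which there are at most $(d+1)^n$. Outside the union of the exceptional sets and the zeros of $S$, we have $|\partial^\alpha S(x)|\le\Gamma^{|\alpha|}|S(x)|$ for every $\alpha$. Taylor's formula gives $|S(z)-S(x)|\le(e^{1/3}-1)|S(x)|$. □

The next lemma says that, on most small balls, the growth of the polynomials of a vector space is governed by the dimension of the space rather than by their degree. It rests on the classical factorization of a differential operator by Wronskians; see [15].

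**Lemma 4.** *Let $V\neq\{0\}$ be a complex vector space of dimension at most $\nu$, consisting of polynomials of degree at most $d$, where $d\ge1$. Let $0<\rho'\le\rho$. For all $x\in U$ outside a set of measure at most $C(\nu d)^{3n+3}\rho$,*
$$\sup_{B(x,\rho)}|f|\le(C\nu\rho/\rho')^\nu\sup_{B(x,\rho')}|f|\qquad\text{for every }f\in V.$$

**Proof.** Fix a unit vector $e\in\mathbb C^n$. Let $\partial$ be the derivative in the direction $e$, and $\operatorname{Wr}$ the corresponding Wronskian. Choose $\varphi_1,\dots,\varphi_h\in V$ successively, for as long as possible, so that $W_i=\operatorname{Wr}(\varphi_1,\dots,\varphi_i)\not\equiv0$. Then $h\le\nu$ and $\deg W_i\le\nu d$. Put $W_0=1$, and remove from $U$ the exceptional sets of Lemma 3 for $W_1,\dots,W_h$.

For $f\in V$ let $g_i=\operatorname{Wr}(\varphi_1,\dots,\varphi_{i-1},f)/W_i$. Jacobi's identity reads
$$\partial g_i=W_{i-1}\operatorname{Wr}(\varphi_1,\dots,\varphi_i,f)/W_i^2 .$$
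With $\omega_i=W_{i-1}W_{i+1}/W_i^2$, we therefore have
$$f=W_1g_1,\qquad\partial g_i=\omega_ig_{i+1}\quad(i<h),\qquad\partial g_h=0.$$
Set $\tilde g_i=W_1(x)\omega_1(x)\cdots\omega_{i-1}(x)\,g_i$. On the disc $\{x+te:|t|\le\rho\}$, Lemma 3 gives
$$\tfrac12|\tilde g_1|\le|f|\le\tfrac32|\tilde g_1|,\qquad\tfrac19|\tilde g_{i+1}|\le|\partial\tilde g_i|\le9|\tilde g_{i+1}|.$$

Suppose that $|f|\le1$ on $B(x,\rho')$. Cauchy's inequality, on discs whose radii decrease by $\rho'/\nu$ at each step, gives $|\tilde g_i(x)|\le2(9\nu/\rho')^{i-1}$. On the disc of radius $\rho$, the function $\tilde g_h$ is constant and $\sup|\tilde g_i|\le|\tilde g_i(x)|+9\rho\sup|\tilde g_{i+1}|$ for $i<h$. Hence
$$|f(x+\rho e)|\le3\sum_{i=0}^{h-1}(81\nu\rho/\rho')^i\le(81\nu\rho/\rho')^\nu .$$

By (3.3) and Cauchy's inequality, $\|f'\|\le(3d/\rho)\sup_{B(x,\rho)}|f|$ on $B(x,\rho)$. So $\sup_{B(x,\rho)}|f|\le2\max_e|f(x+\rho e)|$ when $e$ runs through a $1/(6d)$-net of the unit sphere. There is such a net with at most $Cd^{2n}$ points, and we add up the corresponding exceptional sets. □

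The third lemma replaces the inverse function theorem, which is not available when $Q$ is degenerate.

**Lemma 5.** *There are a real polynomial $R_0\notin\mathfrak p$, with $|R_0|\le1$ on $B(0,2)$, and a constant $a>0$ with the following property. Let $k\ge1$, $0<\kappa\le\frac12$ and $x\in B(0,2)$, and suppose that $|R_0(Q^j(x))|\ge\kappa_j$ for $0\le j\le k+n$. Then there is a holomorphic map $\Lambda_k(z,w)$, defined for $\|z-x\|\le\kappa_k^a$ and $\|w\|\le\kappa_k^a$, such that*
$$f_k(z+\Lambda_k(z,w))=f_k(z)+w\qquad\text{whenever }f_k(z)+w\in Z, \tag{3.6}$$
$$\|\Lambda_k\|,\ \|\partial_z\Lambda_k\|\le\kappa_k^{-a}\|w\|,\qquad\|\partial_w\Lambda_k\|\le\kappa_k^{-a}. \tag{3.7}$$
*The value $\Lambda_k(z,w)$ does not depend on $x$, and it is real when $z$ and $w$ are real.*

**Proof.** Number the coordinates so that the first $q$ components of $f_0$ form a maximal algebraically independent family among its components. Let $\pi$ be the $q\times n$ matrix which extracts these coordinates.

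For $l>q$ choose a nonzero polynomial $g_l(z_1,\dots,z_q,z_l)\in\mathfrak p$ of least degree in $z_l$. Then $\partial_lg_l\notin\mathfrak p$. The map $\Theta=(z_1,\dots,z_q,g_{q+1},\dots,g_n)$ equals $(\pi z,0)$ on $Z$, and $\theta=\det\Theta'\notin\mathfrak p$.

Differentiating $\Theta\circ f_j=(\pi f_j,0)$ and $f_{j+1}=Q\circ f_j$, we find, wherever $\theta(f_j)\ne0$,
$$\pi f_{j+1}'=W(f_j)\,\pi f_j',\qquad W=\pi Q'(\Theta')^{-1}\pi^{\mathrm T}. \tag{3.8}$$
By (3.2) the components of $\pi f_j$ are algebraically independent for every $j$, so $\pi f_j'$ has generic rank $q$. For $j=1$ this shows that the polynomial $\theta^q\det W$ is not in $\mathfrak p$. For $f_n=f_0\circ f_0$ it shows that some minor $\det(\pi f_0'\iota)$ is not in $\mathfrak p$, where $\iota$ consists of $q$ columns of the identity. Let $R_0$ be a small constant times the product of $\theta$ and these two polynomials.

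In the rest of the proof the exponent $a$ is increased finitely many times, independently of $k$, $\kappa$ and $x$. Each of the three factors of $R_0$ is bounded on $B(0,2)$, so it has modulus at least $c\kappa_j$ at $Q^j(x)$. By (3.8),
$$|\det(\pi f_k'(x)\iota)|\ge c^{k+1}\kappa_0\prod_{j<k}\kappa_{n+j}\ge\kappa_k^a,\qquad|\theta(f_k(x))|\ge\kappa_k^a.$$
By (3.1) and Cauchy's inequality, the first and second derivatives of $f_k$ on $B(0,3)$ are at most $\kappa_k^{-a}$. Consequently, for $\|z-x\|$ and $\|w\|$ below a sufficiently high fixed power of $\kappa_k$, the map
$$\tau\mapsto\tau-(\pi f_k'(z)\iota)^{-1}\pi\bigl(f_k(z+\iota\tau)-f_k(z)-w\bigr)$$
is a contraction of a ball $\|\tau\|\le\kappa_k^{-a}\|w\|$ of $\mathbb C^q$. Its iterates from $\tau=0$ converge uniformly to a holomorphic function $\tau(z,w)$. This function does not involve $x$ and is real for real data. Put $\Lambda_k=\iota\tau$.

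The lower bound on $\theta$ makes $\Theta$ injective on a ball $B(f_k(x),\kappa_k^a)$. After a further restriction of $z$ and $w$, both sides of (3.6) lie in this ball. They have the same image under $\pi$, and the left side lies in $Z$. If the right side also lies in $Z$, they have the same image under $\Theta$, so they are equal. The bounds on the derivatives follow from Cauchy's inequality after one more restriction of the domain. □

**Theorem 6.** *Let $R$ be a real polynomial with $R\circ Q^n\not\equiv0$, and let*
$$K(\kappa)=\{x\in U:\ |R(Q^j(x))|\ge\kappa^{m^j}\text{ for all }j\ge0\}.$$
*There are constants $C,c>0$ such that $|U\setminus K(\kappa)|\le C\kappa^c$ for $0<\kappa\le\frac12$.*

**Proof.** Replacing $R$ by a small multiple of $RR_0$ only decreases $K(\kappa)$. So we may assume that $|R|\le|R_0|\le1$ on $B(0,2)$. Let $\ell\ge1$ bound the degree of $R$, and put
$$u_j=\frac1{\ell m^j}\log|R\circ Q^j|.$$
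These functions are plurisubharmonic, and by (3.2) none is identically $-\infty$. By (3.3), $u_j(z)\le\log^+(\|z\|/2)$. All constants below are independent of $j$ and $k$.

(a) *The numbers $\beta_j=\sup_{B(0,2)}u_j$ are bounded below.* Take $x\in U$ with $R_0(Q^j(x))\ne0$ for $j\le n+1$, and apply Lemma 5 with $k=1$. There is $\delta\in(0,1)$ such that, for each $\zeta\in B(Q(x),\delta)$, the point $z'=x+\Lambda_1(x,Q^n(\zeta)-f_1(x))$ lies in $B(0,2)$ and satisfies $Q^{n+1}(z')=Q^n(\zeta)$. For $j\ge n$, this and (3.3) give
$$m\beta_{j+1}\ge\sup_{B(Q(x),\delta)}u_j\ge\beta_j-\log(3/\delta).$$
Since $m\ge2$, the claim follows. By (3.3) and (3.4) we deduce, for $x\in U$ and $0<\rho\le1$,
$$\sup_{B(x,\rho)}u_j\ge-C+\log\rho,\qquad|U\cap\{u_j<-k\}|\le Ce^{-k}. \tag{3.9}$$

(b) *The exceptional sets.* For $k\ge1$ let
$$\rho_k=m^{-(3n+5)k},\qquad V_k=\{S\circ Q^k:\ S\in\mathbb C[z],\ \deg S\le2k^3\}.$$
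The space $V_k$ has dimension at most $\nu_k=(2k^3+1)^n$, and its elements have degree at most $2k^3m^k$. By (3.9) and Lemmas 3 and 4, there is a set $E_k$ with $|E_k|\le C2^{-k}$ such that every $x\in U\setminus E_k$ has the following properties.

1. $u_j(x)\ge-k$ for $j\le k+n$.
2. The conclusion of Lemma 3 holds for $R\circ Q^j$ on $B(x,\rho_k)$, for $j\le k+n$.
3. The conclusion of Lemma 4 holds for $V_k$, with $\rho=\rho_k$ and $\rho'=\rho_{k+1}/2$.

(c) *Passing from one radius to the next.* Fix $x\in U$ and $j$, and write $\mu_k=\sup_{B(x,\rho_k)}u_j$. We claim that
$$\mu_k\le\mu_{k+1}+C/k^2\qquad\text{if }x\notin E_k\text{ and }j\ge k+n. \tag{3.10}$$
Let $u=u_{j-k}$, so that $u\circ Q^k=m^ku_j$. Let $\sigma=k^3$ and $\epsilon=\exp(-C_1km^k)$, where $C_1$ is a large constant.

By properties 1 and 2, every $z\in B(x,\rho_k)$ satisfies the hypothesis of Lemma 5 with $\kappa=\frac12e^{-k\ell}$. Let $z\in B(x,\rho_{k+1}/2)$ and $\zeta\in B(Q^k(z),\epsilon)$. If $C_1$ is large, the point $z'=z+\Lambda_k(z,Q^n(\zeta)-f_k(z))$ is defined, lies in $B(x,\rho_{k+1})$, and satisfies $Q^{n+k}(z')=Q^n(\zeta)$. As $j-k\ge n$, we get $u(\zeta)=m^ku_j(z')$. Thus
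$$u\le m^k\mu_{k+1}\ \text{ on }B(Q^k(z),\epsilon),\qquad\text{for all }z\in B(x,\rho_{k+1}/2). \tag{3.11}$$

We now replace $u$ by a polynomial of low degree, using (3.5) as in Demailly's approximation theorem [3]. Choose $z_0\in B(x,\rho_k)$ with $u_j(z_0)=\mu_k$. Let $g$ be given by (3.5) for $\varphi=\sigma u$, $\zeta_0=Q^k(z_0)$ and $\varrho=1/\epsilon$. The mean value inequality gives
$$|g(\zeta)|\le C(\varrho/\tau)^n\exp\Bigl(\sigma\sup_{B(\zeta,\tau)}u\Bigr)\qquad\text{if }B(\zeta,\tau)\subset\Omega. \tag{3.12}$$
Since $u\le\log\varrho$ on $\Omega$, it follows that $|g|\le C\varrho^\sigma$ within a distance $\varrho/2$ of $\zeta_0$.

Let $S$ be the Taylor polynomial of $g$ of degree $2\sigma$ at $\zeta_0$. On $B(\zeta_0,2)$, which contains $Q^k(B(0,2))$, we have
$$|g-S|\le C\varrho^\sigma\sum_{i>2\sigma}(4/\varrho)^i\le C(16\epsilon)^\sigma\le C\exp(\sigma m^k\mu_{k+1}).$$
The last inequality holds for large $C_1$, because $\mu_{k+1}\ge-Ck$ by (3.9). Combining it with (3.11) and with (3.12) for $\tau=\epsilon$, we obtain
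$$|S\circ Q^k|\le C\epsilon^{-2n}\exp(\sigma m^k\mu_{k+1})\qquad\text{on }B(x,\rho_{k+1}/2).$$
On the other hand, $S\circ Q^k\in V_k$ and $S(Q^k(z_0))=\exp(\sigma m^k\mu_k)$. Property 3 now gives
$$\sigma m^k(\mu_k-\mu_{k+1})\le\nu_k\log(C\nu_k)+Ckm^k\le Ckm^k,$$
which is (3.10).

(d) *Conclusion.* Let $k_0\ge1$, and let $x\in U$ lie outside $\bigcup_{k\ge k_0}E_k$, a set of measure at most $C2^{-k_0}$. If $j\le k_0+n$, then $u_j(x)\ge-k_0$ by property 1.

If $j>k_0+n$, we sum (3.10) over $k_0\le k<j-n$ and use (3.9). This gives $\mu_{j-n}\ge\mu_{k_0}-C\ge-Ck_0$. Property 2 for $k=j-n$ gives $u_j(x)\ge\mu_{j-n}-1$.

Hence $x\in K(e^{-C_2k_0})$ for a constant $C_2$ independent of $k_0$. Taking for $k_0$ the integer part of $\log(1/\kappa)/C_2$ proves the theorem for small $\kappa$, and therefore for all $\kappa\le\frac12$. □

## 4. Convergence theorems

We first treat a prescribed map $G$, with its fixed point at the origin.

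**Theorem 7.** *Let $G$ satisfy (2.1), and consider one of the methods (P), (T), (S). Assume (2.6), and also (2.3) in cases (T) and (S). For every $\varepsilon\in(0,1)$ there are $c>0$ and $\bar r>0$ with the following property.*

*For $0<r<\bar r$, the ball $\|x\|\le r$ contains a compact set $X_r$ of relative measure at least $1-r^c$ such that, for every $x^0\in X_r$, the sequence (2.2) is well defined and, for all $k\ge0$, $D(x^k)\ne0$ and*
$$\|x^{k+1}-Q(x^k)\|\le\|x^k\|^{m+1-\varepsilon}, \tag{4.1}$$
$$r^{(1+\varepsilon)m^k}\le\|x^k\|\le r^{(1-\varepsilon)m^k}. \tag{4.2}$$
*In particular $\|x^{k+1}\|\le C\|x^k\|^m$, with $C$ independent of $k$, $r$ and $x^0$, and the order of convergence is exactly $m$.*

The proof matches the orbits given by Theorem 6 with orbits of $H$, through a change of the starting point which almost preserves measure. It uses successive corrections extended from a closed set, a device familiar from KAM theory [16].

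**Proof.** (a) *Preparation.* Identify $\mathbb K^p$ with $\mathbb R^n$, where $n=p$ or $2p$. The methods commute with a change of scale and $\varepsilon$ is arbitrary, so we may assume (3.1).

The argument for (3.2), applied to polynomials in $p$ variables over $\mathbb K$, shows that (2.6) implies $D\circ Q^k\not\equiv0$ for all $k$. Hence Theorem 6 applies to $R=c|D|^2R_0$. We choose the constant so that $|R|\le\min(|D|,|R_0|)$ on $U$.

Let $a_1=ma+5$, where $a$ is the constant of Lemma 5, and fix
$$L\ge16a_1+8m^n+(2m+7)/\varepsilon.$$
For small $r$ put
$$\kappa=r^{1/L},\qquad K=K(\kappa),\qquad r_k=r^{m^k}=\kappa_k^L,\qquad\epsilon_k=\kappa_k^{L/2}.$$
We take $r$ small enough for powers of $\kappa$ to absorb the constants below, and for $\epsilon_{k+1}\le\epsilon_k/2$.

In the variables $\xi_k=x^k/r_k$ the method becomes $\xi_{k+1}=H_k(\xi_k)$, where $H_k(\xi)=r_k^{-m}H(r_k\xi)$. For $v\in K$ let $U_k(v)$ be the real ball of centre $Q^k(v)$ and radius $\kappa_k^2$. On this ball $|D|\ge\kappa_k/2$. By Property 1, $H_k$ is defined there and
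$$\|H_k-Q\|_{C^1(U_k(v))}\le\kappa_k^{L-5}. \tag{4.3}$$
In particular the maps $H_k$ have a common Lipschitz constant $C_0\ge1$ on these balls.

(b) *Successive corrections.* We construct maps $h_k:\mathbb R^n\to\mathbb R^n$ whose supremum norm and Lipschitz constant are at most $\epsilon_k$. We write $\phi_k=\mathrm{id}+h_0+\dots+h_{k-1}$; its Lipschitz constant is at most 2.

Call a pair $(\xi,v)\in\mathbb R^n\times K$ *$k$-close* if $\|\phi_k(\xi)-v\|\le2\epsilon_k$. Such a pair is also $j$-close for $j<k$. The inductive assertion is the following: for every $k$-close pair, the points $\xi_0=\xi,\xi_1,\dots,\xi_k$ are defined, $\xi_j\in U_j(v)$ for $j<k$, and
$$Q^n(\xi_k)=f_k(\phi_k(\xi)). \tag{4.4}$$
This is trivial for $k=0$. Assume it up to $k$, and let $(\xi,v)$ be $k$-close.

Put $i=\max(k-n,0)$. Then $Q^{k-i}(\xi_i)=Q^k(\phi_i(\xi))$. This is (4.4) at the index $i$ if $k\ge n$, and it is trivial otherwise. Since $k-i\le n$, (4.3) gives $\|\xi_k-Q^{k-i}(\xi_i)\|\le C\kappa_i^{L-5}$. The maps $Q^k$ are uniformly bounded on $B(0,2)$, hence uniformly Lipschitz on $B(0,\frac32)$. So $\|Q^k(\phi_i(\xi))-Q^k(v)\|\le C\epsilon_i$. Therefore
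$$\|\xi_k-Q^k(v)\|\le C\kappa_i^{L/2}\le C\kappa_k^4\le\kappa_k^3. \tag{4.5}$$
Thus $\xi_k\in U_k(v)$, and $\xi_{k+1}$ is defined.

Let $\Omega_k$ be the set of the $\xi$ which belong to a $k$-close pair. On $\Omega_k$ define
$$w(\xi)=(Q^n\circ H_k-Q^{n+1})(\xi_k),\qquad h_k(\xi)=\Lambda_{k+1}(\phi_k(\xi),w(\xi)).$$
By (4.3), the $C^1$ norm of $Q^n\circ H_k-Q^{n+1}$ on $U_k(v)$ is at most $C\kappa_k^{L-5}$. So Lemma 5 applies at the point $v$. It shows that $h_k(\xi)$ is real, is independent of $v$, and satisfies $\|h_k(\xi)\|\le C\kappa_k^{L-2a_1}$. By (4.4),
$$f_{k+1}(\phi_k(\xi))+w(\xi)=Q^n(\xi_{k+1})\in Z.$$
Hence (3.6) gives (4.4) at the index $k+1$.

It remains to bound the Lipschitz constant of $h_k$ and to extend it. Let $\xi'\in\Omega_k$. If $\|\xi-\xi'\|\ge\kappa_k^{L/4}$, the bound on $h_k$ gives
$$\|h_k(\xi)-h_k(\xi')\|\le C\kappa_k^{3L/4-2a_1}\|\xi-\xi'\|.$$
Otherwise, induction on $j\le k$, using (4.5) at the index $j$, shows that $\xi_j'\in U_j(v)$ and
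$$\|\xi_j-\xi_j'\|\le C_0^j\|\xi-\xi'\|\le\kappa_k^{-1}\|\xi-\xi'\|\le\kappa_k^3.$$
Also $\|\phi_k(\xi')-v\|\le\kappa_k^{a_1}$. So (3.7) gives
$$\|h_k(\xi)-h_k(\xi')\|\le C\kappa_k^{L-2a_1-1}\|\xi-\xi'\|.$$

On $\Omega_k$, the supremum norm and the Lipschitz constant of $h_k$ are thus at most $\epsilon_k/n$. We extend each component to $\mathbb R^n$ with the same bounds [11]. This completes the induction.

(c) *The set of starting points.* Let $\phi=\lim\phi_k$. The supremum norm and the Lipschitz constant of $\phi-\mathrm{id}$ are at most $2\sqrt r$, so $\phi$ is a bi-Lipschitz bijection of $\mathbb R^n$. The compact set $X=\phi^{-1}(K)$ satisfies
$$X\subset(1+2\sqrt r)U,\qquad|X|\ge(1+2\sqrt r)^{-n}|K|.$$
By Theorem 6, $|U\setminus X|\le C(r^{c/L}+\sqrt r)$. So $X_r=r(X\cap U)$ has the required measure, with a smaller $c$.

For $\xi\in X$ the pair $(\xi,\phi(\xi))$ is $k$-close for every $k$. All the iterates are therefore defined, and $|D(\xi_k)|\ge\kappa_k/2$. Since $D(0)=0$ and $\|\xi_k\|\le2$, this implies $\|\xi_k\|\ge\kappa_k^2$. Returning to $x^k=r_k\xi_k$ and using (4.3), we obtain
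$$r_k^{1+2/L}\le\|x^k\|\le2r_k,\qquad\|x^{k+1}-Q(x^k)\|\le r_k^{m+1-5/L}.$$
By the choice of $L$, these inequalities imply (4.1) and (4.2). □

We can now remove every algebraic condition on the equations.

**Theorem 8.** *Let $F$ be an analytic map from a neighbourhood of $x^*\in\mathbb K^p$ to $\mathbb K^p$. Suppose that $F(x^*)=0$, that $F'(x^*)$ is regular, and that $F$ is not affine near $x^*$. Let $m\ge2$ be the least integer with $F^{(m)}(x^*)\ne0$.*

*Then, for every matrix $M$ outside the zero set of a nonzero polynomial, the conclusions of Theorem 7 hold for the errors $x^k-x^*$ of the restarted MPE, RRE, MMPE (with linearly independent test vectors) and SEA of width $p$, applied to $G(x)=x-MF(x)$. They hold for the TEA for every pair $(M,y^{\mathrm H})$ outside the zero set of a nonzero polynomial.*

*In particular, for such a choice and for small $r$, the method converges with exact order $m$, hence at least quadratically, from all the points within a distance $r$ of $x^*$ except a fraction at most $r^c$.*

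**Proof.** Take $x^*=0$ and $A=F'(0)$. Then $F(x)=A(x+N(x))+O(\|x\|^{m+1})$ with $N\not\equiv0$. The map $M\mapsto J=I-MA$ is an affine bijection, and $N$ does not depend on $M$. By Property 2, the hypotheses of Theorem 7 hold outside the zero set of a nonzero polynomial. □

The following example shows that the hypothesis of [9] can fail almost everywhere on the sets $X_r$, and that a set of starting points of positive measure may have to be excluded.

**Example 9.** Consider method (P) in $\mathbb R^2$ for
$$G(x)=\begin{pmatrix}\frac12x_1-2x_1^2+2x_2^2\\[2pt]-\frac12x_2-12x_1x_2\end{pmatrix}.$$
Here $P(\lambda)=(4\lambda^2-1)/3$, $D(x)=-x_1x_2$ and $Q(x)=(x_1^2-x_2^2,\,2x_1x_2)$. Thus $Q$ squares the complex number $x_1+\mathrm ix_2$, and (2.6) holds. By (4.1), $\|x^{k+1}\|/\|x^k\|^2\to1$ for $x^0\in X_r$.

By (4.5) and $\|\xi_k\|\ge\kappa_k^2$, the angle between $x^k$ and $Q^k(v)$ tends to zero, where $v=\phi(\xi_0)$. For almost every $v$ the arguments $2^k\arg v$ are dense modulo $2\pi$, and $\phi^{-1}$ preserves null sets. So for almost every $x^0\in X_r$, a subsequence of the directions of $x^k$ tends to an eigenvector of $J$. Along this subsequence
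$$\frac{|\det(\Delta s_0,\Delta s_1)|}{\|\Delta s_0\|\,\|\Delta s_1\|}\to0.$$
This is the quantity which is assumed to be bounded below in [9, Theorem 6].

Now start from $x=(\omega t^2,t)$. After division of the two coordinates by $t^2$ and $t$, the points $s_i$ tend, as $t\to0$, to
$$\bigl((\omega+8)2^{-i}-8\cdot4^{-i},\ (-\tfrac12)^i\bigr).$$
Cramer's rule then gives, for the first component of $H$,
$$t^2\,\frac{2\omega+16+O(t)}{11-2\omega+O(t)}.$$
For each small $t\neq0$ there is a pole near $\omega=11/2$. Every neighbourhood of the root therefore contains an open set of points which leave the unit ball in one cycle.

**Remarks.** (1) Since $D(x^k-x^*)\ne0$, the minimal polynomial of $J$ for $x^k-x^*$ has degree $p$ at every cycle. For the MPE and RRE, the sequences of Theorems 7 and 8 are therefore exactly those of algorithm (3.2) in [9].

(2) In the real case, analyticity is used in Theorem 8 only to ensure that $m$ exists. It is enough that $F$ be of class $C^{m+1}$ and have a first nonlinear term of order $m$. The theorem thus covers every $C^3$ system with a simple root at which $F''(x^*)\ne0$.

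(3) For a given $G$, condition (2.6) is verified by computing $Q^p(u)$ for one suitable vector $u$. It holds in particular if $D\not\equiv0$ and $\det Q'\not\equiv0$. This special case would not be enough for Theorem 8. If only $q<p$ of the equations are nonlinear, then in case (P) the range of $Q$ lies in a subspace of dimension $q$, whatever $M$ is.

(4) Some preconditioners have to be excluded. For $G(x)=(\frac12x_1+x_1^2,\,-\frac12x_2)$, method (P) always produces a point with $x_2=0$, and the next cycle of width 2 meets a singular matrix.

(5) Our results concern the full width $p$ and exact arithmetic. They do not cover the vector epsilon algorithm, and the proof does not give usable values of $c$ and $\bar r$.

## References

[1] C. Brezinski, Application de l'ε-algorithme à la résolution des systèmes non linéaires, *C. R. Acad. Sci. Paris Sér. A* **271** (1970) 1174–1177.

[2] Yu.A. Brudnyi and M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* **7** (1973) 345–356.

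[3] J.-P. Demailly, Regularization of closed positive currents and intersection theory, *J. Algebraic Geom.* **1** (1992) 361–409.

[4] C. Favre and M. Jonsson, Brolin's theorem for curves in two complex dimensions, *Ann. Inst. Fourier* **53** (2003) 1461–1501.

[5] E. Gekeler, On the solution of systems of equations by the epsilon algorithm of Wynn, *Math. Comp.* **26** (1972) 427–436.

[6] V. Guedj, Propriétés ergodiques des applications rationnelles, arXiv:math/0611302.

[7] P. Henrici, *Elements of Numerical Analysis* (Wiley, New York, 1964).

[8] K. Jbilou, A survey of scalar and vector extrapolation, arXiv:2602.01301, 2026.

[9] K. Jbilou and H. Sadok, Some results about vector extrapolation methods and related fixed-point iterations, *J. Comput. Appl. Math.* **36** (1991) 385–398.

[10] H. Le Ferrand, The quadratic convergence of the topological epsilon algorithm for systems of nonlinear equations, *Numer. Algorithms* **3** (1992) 273–284.

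[11] E.J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934) 837–842.

[12] Y. Nievergelt, Aitken's and Steffensen's accelerations in several variables, *Numer. Math.* **59** (1991) 295–310.

[13] T. Noda, The Steffensen iteration method for systems of nonlinear equations. II, *Proc. Japan Acad. Ser. A* **63** (1987) 186–189.

[14] T. Ohsawa and K. Takegoshi, On the extension of $L^2$ holomorphic functions, *Math. Z.* **195** (1987) 197–204.

[15] G. Pólya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, *Trans. Amer. Math. Soc.* **24** (1922) 312–324.

[16] J. Pöschel, Integrability of Hamiltonian systems on Cantor sets, *Comm. Pure Appl. Math.* **35** (1982) 653–696.

[17] A. Sidi, A convergence study for reduced rank extrapolation on nonlinear systems, *Numer. Algorithms* **84** (2020) 957–982.

[18] S. Skelboe, Computation of the periodic steady-state response of nonlinear networks by extrapolation methods, *IEEE Trans. Circuits and Systems* **27** (1980) 161–175.

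[19] D.A. Smith, W.F. Ford and A. Sidi, Extrapolation methods for vector sequences, *SIAM Rev.* **29** (1987) 199–233; Correction, *SIAM Rev.* **30** (1988) 623–624.
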